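# On output consensus of heterogeneous networks: when do adjacent gaps suffice?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks when a diffusively coupled network of non-identical nonlinear systems inherits input-output consensus from homogeneous networks. The graph is undirected and of bounded degree, and each subsystem, when copied to every node, is assumed to give consensus with gain at most $\rho$. We show that the admissible heterogeneity is governed by the smallest gap diameter of a random partition of the nodes that rarely cuts any edge. When this index is small, the relative consensus error is small. When it is large and the graph is unweighted, we construct time-varying subsystems, of order growing with the network, that meet the assumptions with a size-independent $\rho$ and yet disagree forever. Consequently, on a class of unweighted graphs of bounded degree, small gaps between adjacent subsystems guarantee a uniformly small relative error if and only if the class is strongly hyperfinite, that is, has Yu's property A. Planar graphs qualify. On expanders with $n$ nodes, the tolerable adjacent gap is of order exactly $1/\log n$ for every sufficiently large fixed $\rho$. A size-independent tolerance is recovered for linear subsystems, and for families with a fixed number of parameters when the algebraic connectivity is bounded below.

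## 1. Introduction

Passivity is a standard route to consensus in diffusively coupled networks, see, e.g., Chopra and Spong (2006) and Arcak (2007). For identical subsystems, Scardovi et al. (2010) showed that algebraic connectivity can make up for a shortage of incremental passivity. The disagreement of the outputs is then bounded by that of the external inputs.

Several extensions to non-identical subsystems are available. For example, Franci et al. (2011) took an input-output approach to robust synchronisation, and Panteley and Loría (2017) obtained practical synchronisation under strong coupling. Su et al. (2024) proposed to measure heterogeneity by comparing the trajectories of *adjacent* subsystems only, and to weigh the resulting indices against connectivity. Edge-wise dissipativity tests were developed further in Su et al. (2026a,b), and Ardelean et al. (2026) gave scalable conditions for linear subsystems near a nominal model.

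Such results rely on a prescribed type of dissipation inequality or on a common nominal model. They leave a more basic question open. Suppose that each subsystem reaches consensus with copies of itself, for whatever reason, and that neighbours are nearly alike, although distant subsystems may be very different. Must the network reach consensus? This is the spatial counterpart of the frozen-time principle for slowly varying systems (Desoer, 1969). A direct perturbation argument requires the adjacent gap times the diameter of the graph to be small, so it does not scale.

The answer involves low-diameter random partitions (Bartal, 1996) and property A (Yu, 2000). The closest mathematical precedent known to us is the equivalence between property A and norm localisation for linear operators (Chen et al., 2008; Sako, 2014). Our sufficiency proof borrows its cutting idea from that work. The obstruction found here is nonlinear, since linear subsystems turn out to obey the principle on all graphs of bounded degree.

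This work makes three contributions, all for undirected graphs of bounded degree. 1) Any homogeneous consensus bound, however it was obtained, is transferred to heterogeneous networks, with an error controlled by a partition index (Theorem 1). 2) For every unweighted graph and every pattern of gaps whose index is large, subsystems are constructed for which the transfer fails (Theorem 2). 3) The classes of unweighted graphs on which adjacent gaps suffice are determined, together with the order of the tolerance on expanders (Corollaries 1 and 2). Size-independent conditions are also given for finitely parametrised and for linear subsystems (Corollary 3 and Proposition 1).

## 2. Preliminaries

### 2.1 Notation

Let $|\cdot|$ be the Euclidean norm, or the cardinality of a set, and let $a_+=\max\{a,0\}$. The space $\mathbf L_{2e}$ consists of the signals with $\|u\|_T^2=\int_0^T|u(t)|^2dt<\infty$ for all $T$, and $\mathbf L_2$ of those for which $\|u\|_T$ is bounded. Let $\mathbf 1$ be the vector of ones and $\Pi=I-\mathbf 1\mathbf 1^T/n$. The letters $C$ and $c$ denote positive constants that depend only on the degree bound $d$ below and may change from line to line.

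### 2.2 Graph Theory

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected undirected graph with $n\ge2$ nodes and edge weights $\alpha_{ij}>0$. We assume $\sum_j\alpha_{ij}\le d$ for an integer $d\ge2$, and call $\mathcal G$ *unweighted* if all weights equal one. The incidence matrix $D$ has nonzero entries $\pm\sqrt{\alpha_{ij}}$. The Laplacian $L=DD^T$ has norm at most $2d$ and second smallest eigenvalue $\lambda_2$. We write $\sim$ for adjacency, $\mathrm{dist}$ for the hop distance, and $N[i]$ for the set of $i$ and its neighbours.

A *module* is a nonempty set of nodes such that each outside node is adjacent to all of it or to none of it. A partition of $\mathcal N$ *cuts* an edge if its ends lie in different blocks.

**Definition 1.** Let $\delta=(\delta_{ij})$ be a pseudometric on $\mathcal N$ and $0<\epsilon\le1$. The *partition index* $R_\epsilon=R_\epsilon(\mathcal G,\delta)$ is the least $R$ for which there is a random partition of $\mathcal N$ whose blocks have $\delta$-diameter at most $R$ and which cuts each edge with probability at most $\epsilon$.

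Note that $R_\epsilon(\mathcal G,t\delta)=tR_\epsilon(\mathcal G,\delta)$. A class of unweighted graphs of degree at most $d$ is *strongly hyperfinite* if, for each $\epsilon$, $R_\epsilon(\mathcal G,\mathrm{dist})$ is bounded over the class. This is the finite form of property A, and planar graphs of bounded degree have it (Elek, 2021).

### 2.3 Gap Between Systems

A *trajectory* of a causal operator $H:\mathbf L_{2e}\to\mathbf L_{2e}$ is a pair $\zeta=(u,y)$ with $y=Hu$. Fix $\theta\in\{0,1\}$ and define its size by
$$[\zeta]_T^2=\|u\|_T^2+\theta\big(\|y\|_T^2+T\big).$$
The next definition adapts the nonlinear gap of Georgiou and Smith (1997).

**Definition 2.** Two systems have *gap at most $\delta_0$* if there is $\beta\ge0$ such that, for every trajectory $\zeta$ of either system and every $T$, the other has a trajectory $\zeta'$ with
$$\|\zeta-\zeta'\|_T\le(e^{\delta_0}-1)[\zeta]_T+\beta .$$

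Since $[\zeta']_T\le[\zeta]_T+\|\zeta-\zeta'\|_T$, gaps obey the triangle inequality. The choice $\theta=1$ allows a persistent mismatch, as between oscillators of different frequencies. The choice $\theta=0$ is more demanding and will give stronger conclusions. For instance, the systems $u\mapsto H(e^{\vartheta}u)$ and $u\mapsto H(e^{\vartheta'}u)$ have gap at most $|\vartheta-\vartheta'|$ with $\theta=0$.

### Problem Formulation

Consider the network
$$y_i=H_iu_i\quad(i\in\mathcal N),\qquad U=W-LY,\tag{1}$$
where $U$, $Y$ and $W$ stack the inputs, the outputs and the external signals. Put $Z=(U,Y)$ and $[Z]_T^2=\sum_i[\zeta_i]_T^2$. The network has *consensus with gain $\rho$ and relative error $\tau$* if, for some $\beta\ge0$, all solutions of (1) satisfy
$$\|D^TY\|_T\le\rho\|D^TW\|_T+\tau[Z]_T+\beta,\qquad\forall T\ge0.\tag{2}$$
For $\tau=0$ this is the notion used by Su et al. (2024). The network has *exact consensus* if $\|D^TY\|_T\le\rho'\|W\|_T+\beta$ for some $\rho'$ and $\beta$. In that case $W\in\mathbf L_2$ implies $D^TY\in\mathbf L_2$.

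Our goal is to decide which patterns of gaps allow these properties to be deduced from the homogeneous networks.

## 3. Main Results

**Assumption 1.** There is $\rho\ge1$ such that, for every $k$, the network on $\mathcal G$ with $H_k$ at all nodes satisfies (2) with gain $\rho$ and $\tau=0$.

**Assumption 2.** For all $i,j\in\mathcal N$, the gap between $H_i$ and $H_j$ is at most $\delta_{ij}$, where $\delta$ is a pseudometric.

If it is only known that adjacent gaps are at most $\delta_0$, then Assumption 2 holds with $\delta=\delta_0\,\mathrm{dist}$.

**Remark 1.** Su et al. (2024) assume, on each edge and for all $u,v,T$, that
$$\langle H_iu-H_jv,u-v\rangle_T\ge\gamma_{ij}\|H_iu-H_jv\|_T^2+\beta_{ij}.$$
Suppose that $I+\sigma H_i$ and $I+\sigma H_j$ are onto for some $\sigma>-\gamma_{ij}$. Given $u$, choose $v$ with $v+\sigma H_jv=u+\sigma H_iu$. Then $u-v=-\sigma(H_iu-H_jv)$, and so $(\sigma+\gamma_{ij})\|H_iu-H_jv\|_T^2\le-\beta_{ij}$. The same holds with $i$ and $j$ exchanged. Under this well-posedness condition, their setting therefore lies within the case $\delta=0$.

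### 3.1 A Small Index Gives Consensus

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) If $R_\epsilon\le1$, there is $\beta'\ge0$ such that all solutions of (1) satisfy, for all $T$,*
$$\|D^TY\|_T\le\rho\|D^TW\|_T+9\rho d^{3/2}\big(3\sqrt\epsilon\,\|\Pi Z\|_T+R_\epsilon[Z]_T\big)+\beta'.\tag{3}$$

*(b) Let $\epsilon=\lambda_2/(10^5\rho^2d^5)$ and suppose $R_\epsilon\le1/(40\rho d^2)$. Then the network has consensus with gain $2\rho$ and relative error $13\rho d^{3/2}R_\epsilon$. If $\theta=0$, it has exact consensus.*

**Proof.** (a) Fix a solution and $T$, omit the subscript $T$, and let $\beta$ bound all biases in the assumptions. A bar denotes the mean over the nodes, so $\bar u=\bar w$. Put
$$a_i^2=\|u_i-\bar u\|^2+\|w_i-\bar w\|^2+d^2\|y_i-\bar y\|^2 .$$
Since $\|\Pi W\|\le\|\Pi U\|+2d\|\Pi Y\|$, we have $\sum_ia_i^2\le9d^2\|\Pi Z\|^2$.

For a partition, let $\Gamma^2$ be the sum of $\alpha_{ij}(a_i^2+a_j^2)$ over the cut edges. For the random partition of Definition 1, its mean is at most $\epsilon d\sum_ia_i^2$. We can thus fix a partition with blocks of diameter at most $R_\epsilon$ and
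$$\Gamma\le3d^{3/2}\sqrt\epsilon\,\|\Pi Z\|.$$

In each block $\mathcal S$, choose a node $k$ that minimises $a_k$. For $i\in\mathcal S$, choose a trajectory $\zeta_i'$ of $H_k$ with $\|\zeta_i'-\zeta_i\|\le2R_\epsilon[\zeta_i]+\beta$. Then
$$\Delta:=\Big(\sum_{i\in\mathcal N}\|\zeta_i'-\zeta_i\|^2\Big)^{1/2}\le2R_\epsilon[Z]+\sqrt n\,\beta .$$
Place $\zeta_i'$ at each $i\in\mathcal S$ and $\zeta_k$ at every other node. This is a solution $(U^{\mathcal S},Y^{\mathcal S})$ of the homogeneous network of $H_k$, with external signal
$$W^{\mathcal S}=\mathbf 1u_k+1_{\mathcal S}(W-\mathbf 1u_k)+\Xi^{\mathcal S}+\Delta_u^{\mathcal S}+L\Delta_y^{\mathcal S}.\tag{4}$$
Here $1_{\mathcal S}$ is the indicator of $\mathcal S$, $(\Delta_u^{\mathcal S},\Delta_y^{\mathcal S})=1_{\mathcal S}(Z'-Z)$, and
$$\Xi_i^{\mathcal S}=\sum_j\alpha_{ij}\big(1_{\mathcal S}(i)-1_{\mathcal S}(j)\big)(y_j-y_k).$$

The first term of (4) is annihilated by $D^T$. For $i\in\mathcal S$ we have $\|w_i-u_k\|\le a_i+a_k\le2a_i$, whence
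$$\sum_{\mathcal S}\|D^T1_{\mathcal S}(W-\mathbf 1u_k)\|^2\le\|D^TW\|^2+4\Gamma^2 .$$
Each cut edge contributes four terms to the vectors $\Xi^{\mathcal S}$, and each of them has $d\|y_j-y_k\|\le2\max\{a_i,a_j\}$. The Cauchy–Schwarz inequality gives $\sum_{\mathcal S}\|\Xi^{\mathcal S}\|^2\le16\Gamma^2/d$. Therefore
$$\Big(\sum_{\mathcal S}\|D^TW^{\mathcal S}\|^2\Big)^{1/2}\le\|D^TW\|+8\Gamma+\sqrt{2d}\,(1+2d)\Delta .$$
Treating cut and uncut edges separately, we also have
$$\|D^TY\|\le\Big(\sum_{\mathcal S}\|D^TY^{\mathcal S}\|^2\Big)^{1/2}+\Gamma+\sqrt{2d}\,\Delta .$$
Applying Assumption 1 to each block now yields
$$\|D^TY\|\le\rho\|D^TW\|+9\rho\Gamma+3\sqrt2\,\rho d^{3/2}\Delta+\sqrt n\,\beta,$$
and (3) follows.

(b) We have $\|\Pi Z\|\le\lambda_2^{-1/2}(\|D^TW\|+3d\|D^TY\|)$. The term of (3) that contains $\sqrt\epsilon$ is thus at most $0.05\|D^TW\|+0.26\|D^TY\|$, which gives the first claim. If $\theta=0$, then $[Z]=\|U\|\le\|W\|+\sqrt{2d}\,\|D^TY\|$. Since $13\sqrt2\,\rho d^2R_\epsilon<1/2$, the last term can be absorbed as well. ∎

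### 3.2 A Large Index Allows Disagreement

We now construct subsystems that show the role of the index to be necessary. Each node displays at most one *label*, and keeps it only while it sees all adjacent labels. The system $H_k$ can display only labels near $k$. In a homogeneous network, a pattern of labels therefore erodes from its boundary, and a large index makes the erosion fast. In the heterogeneous network every node can display its own label, and the pattern has no boundary. The main difficulty is that Assumption 1 allows arbitrary common reference signals, which can imitate missing neighbours.

Put $b=4d^2$ and $K=4b+16$. In Lemmas 1–4, $\mathcal G$ is unweighted, $R_\epsilon(\mathcal G,\delta)>K$, and $\delta_{ij}<4$ on every edge. The one-block partition shows that $R_\epsilon\le4n$, so $n>d(d+2)$.

We first merge nodes that look alike from outside, as in modular decomposition (Gallai, 1967). A module other than $\mathcal N$ has a common outside neighbour, so it has at most $d$ nodes and $\delta$-diameter at most $8$. The union of two intersecting modules is a module, and $n>2d$. Hence the maximal modules other than $\mathcal N$ partition $\mathcal N$. These are the *labels*, and $\mathcal X$ denotes their set.

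Two labels are adjacent if their nodes are. The label graph is connected, has degree at most $d$, and has more than $d+2$ vertices. By maximality, its only modules are the singletons and $\mathcal X$. Call $F\subset\mathcal X$ *small* if its union has $\delta$-diameter at most $K$. Let $\partial F$ be the set of labels in $F$ that have a neighbour outside $F$.

The first lemma uses the minimax and greedy removal arguments familiar from hyperfiniteness, see Elek (2021).

**Lemma 1.** *There are numbers $s_x\ge1$ such that $s_x\le bs_z$ whenever $\mathrm{dist}(x,z)\le4$, and*
$$\sum_{x\in\partial F}s_x^2\ge\frac\epsilon6\sum_{x\in F}s_x^2\qquad\text{for every small }F.\tag{5}$$

**Proof.** Every random partition of $\mathcal X$ into small sets cuts some edge with probability greater than $\epsilon$. By the minimax theorem, there is a probability distribution $\mu$ on the edges of the label graph such that every partition into small sets cuts weight greater than $\epsilon$. Let $\pi_x^0$ be the weight of the edges at $x$, so that $\pi^0(\mathcal X)=2$.

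Start with $\mathcal K=\mathcal X$. As long as some nonempty small $F\subset\mathcal K$ is joined to $\mathcal K\setminus F$ by weight at most $\epsilon\pi^0(F)/2$, remove it. This cannot exhaust $\mathcal X$, as the resulting partition would cut weight at most $\epsilon$. The final $\mathcal K$ is thus nonempty, and $\pi^0>0$ on it. Define
$$\pi_x=\max_{z\in\mathcal K}\,(2d)^{-\mathrm{dist}(x,z)}\pi_z^0 .$$
Adjacent values differ by a factor of at most $2d$. Each $x$ either lies in $\mathcal K$ with $\pi_x=\pi_x^0$, or has a neighbour of weight $2d\pi_x$.

Let $F$ be small. By the stopping rule, its labels of the first kind weigh at most $\pi^0(F\cap\mathcal K)\le(2/\epsilon)\pi(\partial F)$. Those of the second kind outside $\partial F$ have their heavier neighbour in $F$, so they weigh at most $\pi(F)/2$. Thus $\pi(F)\le(4/\epsilon+2)\pi(\partial F)$. Take $s_x$ proportional to $\sqrt{\pi_x}$. ∎

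A vector $v\in\mathbb R^{\mathcal X}$ *favours* the label $x$ if
$$v_z>s_z/2\ \text{ for all }z\sim x,\qquad v_z\le s_x/(4b)\ \text{ for all }z\notin N[x].$$

**Lemma 2.** *If $v$ favours $x$ and $v'$ favours $x'\ne x$, then $|v_z-v'_z|\ge\max\{s_x,s_{x'}\}/(4b)$ for some $z\notin\{x,x'\}$.*

**Proof.** It suffices to find $z\notin\{x,x'\}$ adjacent to exactly one of $x,x'$, with $s_z\ge\max\{s_x,s_{x'}\}/b$. If $\mathrm{dist}(x,x')\le2$, such a label exists because $\{x,x'\}$ is not a module. Otherwise take any neighbour of the label with the larger $s$. ∎

Let $r=\kappa\epsilon$ and $\eta=r^4$, where $0<\kappa\le1/(16b)$ will be chosen depending only on $d$. Until it is chosen, $C$ and $c$ do not depend on $\kappa$. Put $p_{x,z}=s_z$ if $z\sim x$ and $p_{x,z}=0$ otherwise, and define
$$\chi_x(u)=\Big(1-\max_{z\ne x}\frac{|u_z-p_{x,z}|}{rs_x}\Big)_+,\qquad a_{k,x}=\frac{s_x}{|x|}\Big(1-\frac{\min_{j\in x}\delta_{kj}}{2b}\Big)_+ .$$
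If $\chi_x(u)>0$, then $u$ favours $x$. So does every vector within $s_x/(8b)$ of $u$ in all coordinates $z\ne x$. By Lemma 2, at most one $\chi_x(u)$ is positive. The system $H_k$ is given, at integer times $t\ge0$, by
$$q_x(t+1)=\chi_x(u(t))\big((1-\eta)q_x(t)+\eta\big),\qquad q(0)=0,\qquad y_x=a_{k,x}q_x^2 .\tag{6}$$
Thus $0\le y_x\le s_x$, at most one $y_x$ is nonzero at a time, and the set $F_k=\{x:a_{k,x}>0\}$ is small.

To regard (6) as an operator on scalar signals, fix orthonormal functions $\varphi_x$ on $[0,1)$. Let $u_x(t)$ be the $\varphi_x$-coefficient of the input on $[t,t+1)$, and let the output on that interval be $\sum_xy_x(t)\varphi_x$. The one-step delay makes every network well posed. Together with Bessel's inequality, it also turns the discrete-time gain bounds below into bounds in $\|\cdot\|_T$ for all real $T$.

Now place one system $H_k$ at all nodes of *any* unweighted graph of degree at most $d$. In Lemmas 3 and 4, the nodes $i,j,l$ and the matrices $D,L$ refer to this graph. At a given time, put
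$$\omega_i=\max_{\mathrm{dist}(i,j)\le d+1}|w_j-w_i|,\qquad\omega^2=\sum_i\omega_i^2\le C|D^TW|^2 .$$
A pair $(i,x)$ of a node and a label is called

- *calm* if $\omega_i\le rs_x$;
- *driven* if it is calm and $w_i$ favours $x$;
- *sustained* if it is calm and not driven, $y_{i,x}>0$ and $\chi_x(u_i)>0$;
- *kept* if it is driven or sustained.

Lemma 2 gives the following uniqueness property.

**(U)** Driven pairs at nodes within distance two have the same label.

Let $\hat Y$ be $Y$ with the entries that are not kept set to zero. Define
$$\mathcal I(Y)=\sum_{i\sim j}\sum_{x\sim z}y_{i,x}y_{j,z},\qquad J=\mathcal I(Y)-\mathcal I(\hat Y),\qquad S=\sum_{(i,x)\text{ sustained}}s_xy_{i,x},$$
where the first two sums run over ordered pairs. The next lemma expresses the erosion.

**Lemma 3.** *If $\kappa$ is small enough, then $J\ge c\epsilon S$.*

**Proof.** If $(j,x)$ is sustained and $z\ne x$, then $y_{j,z}=0$, so $u_{j,z}=w_{j,z}+\sum_{l\sim j}y_{l,z}$. Hence
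$$\Big|w_{j,z}+\sum_{l\sim j}y_{l,z}-s_z\Big|\le rs_x\qquad\text{if $(j,x)$ is sustained and }z\sim x,\tag{7}$$
$$w_{j,z}\le s_x/(4b)\qquad\text{if $(j,x)$ is kept and }z\notin N[x].\tag{8}$$
Suppose that $(j,x)$ is sustained, $z\sim x$, and $w_{i,z}\le s_z/2$ at some node $i$ within distance $d+1$ of $j$. By (7) and calmness, some $l\sim j$ has $y_{l,z}\ge s_z/(4d)$. We call $(l,z)$ a *supporter* of $(j,x)$.

Call a sustained pair $(i,x)$ *plain* if
$$w_{i,z}\le s_z/3\ \text{ for all }z\in N[x],\qquad w_{i,x}\ge-2ds_x .\tag{9}$$
Let $S_1$ be the part of $S$ due to the other sustained pairs.

*Step 1: $S_1\le CJ$.* Let $(i,x)$ be sustained and not plain. It is enough to find a term of $J$ of size at least $cs_xy_{i,x}$ on an edge within distance $d+1$ of $i$. Indeed, each node has at most one sustained pair, so each term is then used at most $C$ times.

Suppose first that only the second condition in (9) fails. Take any $z\sim x$ and a supporter $(l,z)$. If it were kept, calmness would give $w_{l,x}<-ds_x$. This is impossible for a driven pair and, by (7), for a sustained one. Hence $y_{i,x}y_{l,z}$ is the required term.

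Otherwise the set $\mathcal Z=\{z:w_{i,z}>s_z/3\}$ contains some $z_0\in N[x]$. By (8) and calmness,
$$(j,x')\text{ kept},\ \ \mathrm{dist}(i,j)\le d+1,\ \ z\in\mathcal Z,\ \ \mathrm{dist}(z,x')\le4\quad\Longrightarrow\quad z\in N[x'],\tag{10}$$
since otherwise $w_{i,z}\le(1/4+rb)s_z<s_z/3$.

We grow a set $M$ of labels, each represented by a kept pair, starting from $(i,x)$. As $w_i$ does not favour $x$, (8) gives some $z\sim x$ with $w_{i,z}\le s_z/2$. The first step takes a supporter of $(i,x)$ with this label. Each later step takes $x'\in M$ and a neighbour $z\notin M\cup\mathcal Z$. The representative of $x'$ is not driven, because $w_{i,z}\le s_z/3$. It is therefore sustained and has a supporter with label $z$. Whenever the supporter is kept, it joins $M$ as the representative of $z$.

By (10) applied to $z_0$, we always have $M\subset N[z_0]$. Thus $|M|\le d+1$, and all nodes met lie within distance $d+1$ of $i$. If some supporter is not kept, its product with the pair it supports is the required term.

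If all supporters are kept, the process stops with $|M|\ge2$ and with every outside neighbour of $M$ in $\mathcal Z$. By (10), each such neighbour is adjacent to all of $M$. Then $M$ is a module with $2\le|M|<|\mathcal X|$, a contradiction.

*Step 2: plain pairs.* Put $g_{i,x}=s_x-w_{i,x}$. For a plain pair, $2s_x/3\le g_{i,x}\le(2d+1)s_x$. For labels $x\sim z$, define
$$\nu_x=\sum_{i:\,(i,x)\text{ plain}}\frac{y_{i,x}}{g_{i,x}},\qquad\Theta_{xz}=\sum_{\substack{i\sim j\\(i,x),(j,z)\text{ plain}}}\frac{y_{i,x}\,y_{j,z}}{g_{i,x}\,g_{j,z}}=\Theta_{zx}.$$
Let $(i,x)$ be plain, $z\sim x$ and $j\sim i$. Then $|g_{j,z}-g_{i,z}|\le rs_x$ and $g_{i,z},g_{j,z}\ge s_z/2$, so (7) gives
$$\Big|\sum_{j\sim i}\frac{y_{j,z}}{g_{j,z}}-1\Big|\le Cr .$$
Moreover, $(j,z)$ is not driven, because $w_{j,x}<s_x/2$. If it is not plain, it is either not kept or counted in $S_1$. Multiplying the last display by $s_x^2y_{i,x}/g_{i,x}$ and summing, we obtain
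$$\sum_{x\sim z}s_x^2|\nu_x-\Theta_{xz}|\le C(rS+J+S_1).$$
Since $\Theta$ is symmetric, the same bound holds for $\sum_{x\sim z}s_x^2|\nu_x-\nu_z|$.

The sets $\{x:\nu_x>a\}$ with $a>0$ lie in $F_k$, so they are small. Integrating (5) over $a$ and using Step 1 gives
$$c\epsilon(S-S_1)\le\frac\epsilon6\sum_xs_x^2\nu_x\le\sum_xs_x^2\max_{z\sim x}(\nu_x-\nu_z)_+\le C(rS+J).$$
As $r=\kappa\epsilon$ and $S_1\le CJ$, the claim follows for small $\kappa$. ∎

**Lemma 4.** *For a suitable $\kappa$ depending only on $d$, the homogeneous network satisfies $\|D^TY\|_T\le C\epsilon^{-7}\|D^TW\|_T$.*

**Proof.** A superscript $+$ refers to time $t+1$. Put $h_{i,x}=\sqrt{s_xa_{k,x}}\,q_{i,x}\in[0,s_x]$, so that $s_xy_{i,x}=h_{i,x}^2$. For an edge $e=ij$, write $\nabla_eh_x=h_{i,x}-h_{j,x}$. Then $|\nabla_ey_x|\le2|\nabla_eh_x|$.

Let $B$ be the sum of $h_{i,x}^2$ over the pairs that were not driven at time $t-1$. Let $\mathcal A$ be the set of all $(e,x)$ such that $x$ was driven at an end of $e$ at time $t-1$. No pair is driven at time $-1$. Denote by $A$, $P$, $Q$ and $E$ the Euclidean norms of $\nabla h$ on $\mathcal A$, on $\mathcal A\cap\mathcal A^+$, on $\mathcal A\setminus\mathcal A^+$ and off $\mathcal A^+$, respectively. The squared norm of $\nabla h$ off $\mathcal A$ is at most $2dB$. Hence
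$$A^2=P^2+Q^2,\qquad E^2\le Q^2+2dB,\qquad|D^TY|^2\le C(A^2+B).\tag{11}$$

*Step 1: pairs that are not driven.* Let $(i,x)$ be calm and not driven, with $\chi_x(u_i)>0$. We claim that $|u_{i,z}-w_{i,z}|\ge s_x/(8b)$ for some label $z$ that is not driven at any node of $N[i]$. If some label other than $x$ is driven at a node $j\in N[i]$, apply Lemma 2 to $u_i$ and $w_j$, and use (U) and calmness. Otherwise, use the fact that $w_i$ does not favour $x$.

Since $u_i-w_i=-(LY)_i$, some edge $e$ at $i$ has $(e,z)\notin\mathcal A^+$ and $|\nabla_eh_z|\ge cs_x$. Each node has at most one such pair, so the sum of $s_x^2$ over these pairs is at most $CE^2$.

Let $V=(Y^+-\hat Y)_+$, taken entrywise. It vanishes unless $\chi_x(u_i)>0$. In that case, $h_{i,x}^+\le h_{i,x}+\eta s_x$ gives
$$s_xV_{i,x}\le\begin{cases}3\eta s_x^2&\text{for driven pairs},\\ rs_xy_{i,x}+2\eta^2s_x^2/r&\text{for other calm pairs},\\ s_x^2\le\omega_i^2/r^2&\text{for pairs that are not calm}.\end{cases}$$
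With $\Lambda=r^7E^2+r^{-2}\omega^2$, the sum of $s_xV_{i,x}$ over the pairs that are not driven is therefore at most $rS+C\Lambda$. In particular, $B^+\le2S+C\Lambda$.

By (U), each term of $\mathcal I$ has a factor $(i,x)$ that is not driven, and
$$y^+_{i,x}y^+_{j,z}\le\hat y_{i,x}\hat y_{j,z}+\hat y_{i,x}V_{j,z}+V_{i,x}s_z .$$
The middle terms with $(j,z)$ driven sum to at most $C\eta S$. The other middle terms are at most $s_xV_{j,z}$. For small $\kappa$, Lemma 3 now gives
$$\mathcal I(Y^+)\le\mathcal I(Y)-J+C(rS+\Lambda)\le\mathcal I(Y)-c\epsilon S+C\Lambda .$$
For an integer $T$, put $\mathcal B=\sum_{t\le T}B$ and $\Omega=\sum_{t<T}\omega^2$. Summing from the zero initial state and using (11), we obtain
$$\mathcal B\le\frac C\epsilon\Big(r^7\sum_{t<T}Q^2+r^7\mathcal B+r^{-2}\Omega\Big).\tag{12}$$

*Step 2: driven pairs.* Let $(e,x)\in\mathcal A^+$ with $e=ij$. By (U), each edge has at most one such label. From (6),
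$$\nabla_eh_x^+=(1-\eta)\chi_x(u_i)\nabla_eh_x+\big(\chi_x(u_i)-\chi_x(u_j)\big)\big((1-\eta)h_{j,x}+\eta\sqrt{s_xa_{k,x}}\big).\tag{13}$$
The first terms of (13) have norm at most $(1-\eta)P+\sqrt{2dB}$. Since $\chi_x$ ignores the coordinate $x$,
$$s_x|\chi_x(u_i)-\chi_x(u_j)|\le\frac Cr\Big(|w_i-w_j|+\max_{e',\,z\ne x}|\nabla_{e'}h_z|\Big),\tag{14}$$
where $e'$ runs over the edges at $i$ or $j$. By (U), none of these $(e',z)$ lies in $\mathcal A^+$. The terms of (13) with the factor $\eta\sqrt{s_xa_{k,x}}$ thus have norm at most $C\eta(\omega+E)/r$.

Consider the terms with $h_{j,x}$. Where $(j,x)$ was not driven at time $t-1$, they have norm at most $\sqrt{dB}$. Where it was, (U) shows that no $(e',z)$ in (14) lies in $\mathcal A$, so their norm is at most $C(\omega+\sqrt B)/r$. Altogether,
$$A^+\le(1-\eta)P+\frac Cr\big(\omega+\sqrt B+\eta Q\big).$$
By convexity, $((1-\eta)P+a)^2\le(1-\eta)P^2+a^2/\eta$. For small $\kappa$ we therefore have
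$$(A^+)^2\le A^2-\eta P^2-\tfrac12Q^2+Cr^{-6}(\omega^2+B).$$
Summing over time gives
$$\eta\sum_{t\le T}A^2+\sum_{t<T}Q^2\le Cr^{-6}(\Omega+\mathcal B).\tag{15}$$

*Step 3: closing the loop.* Substituting (15) into (12) gives $\mathcal B\le C\kappa\mathcal B+Cr^{-3}\Omega$. Fix $\kappa$ so small that also $C\kappa\le1/2$. Then $\mathcal B\le Cr^{-3}\Omega$, and (15) gives $\sum_{t\le T}A^2\le Cr^{-13}\Omega$. The claim follows from (11). ∎

We can now state the converse of Theorem 1. The restriction on adjacent gaps made in the lemmas is no longer imposed.

**Theorem 2.** *Let $\mathcal G$ be unweighted and suppose $R_\epsilon(\mathcal G,\delta)>K=16d^2+16$. Then there are causal, periodically time-varying systems $H_1,\dots,H_n$ on scalar signals, all of whose networks are well posed, such that:*

*(i) $\|H_iu-H_ju\|_T\le\delta_{ij}\|u\|_T$ for all $i,j,u,T$;*

*(ii) on every unweighted graph of degree at most $d$, the homogeneous network of each $H_k$ satisfies $\|D^TY\|_T\le C\epsilon^{-7}\|D^TW\|_T$;*

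*(iii) for some $W\in\mathbf L_2$, the network (1) satisfies $\|D^TY\|_T^2\ge c\,(\|Z\|_T^2+nT)$ for all large $T$.*

*Thus, for either value of $\theta$, Assumptions 1 and 2 hold with $\rho=C\epsilon^{-7}$. Yet exact consensus fails, and so does (2) for every gain and every $\tau<\sqrt c$.*

**Proof.** Suppose first that $\delta_{ij}<4$ on every edge, and take the systems (6). For a given input, the state $q$ is the same for all of them. If $q_x(t+1)>0$, then $u(t)$ favours $x$, so $|u(t)|\ge s_x/(2b)$. As $|a_{i,x}-a_{j,x}|\le s_x\delta_{ij}/(2b)$, (i) follows. Part (ii) is Lemma 4.

For (iii), let each node $i$ in the label $x$ have $y^*_{i,x}=s_x/|x|=a_{i,x}$ and all other coordinates zero. Put $U^*=-LY^*$. Because labels are modules, $u^*_{i,z}=p_{x,z}$ for all $z\ne x$, so $\chi_x(u_i^*)=1$. The constant input $U^*$ therefore produces
$$Y(t)=\big(1-(1-\eta)^t\big)^2Y^*,$$
and $W=U^*+LY$ decays geometrically. Since $|u_i^*|\ge s_x/b$ and $s_x\ge1$, we have $|U^*|^2+|Y^*|^2+n\le C|U^*|^2\le C|D^TY^*|^2$. This proves (iii).

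Suppose now that $\delta_{ij}\ge4$ on some edge $ij$. Put $\psi_1(k)=(2-\delta_{ki})_+$ and $\psi_2(k)=(2-\delta_{kj})_+$. With the same encoding of signals, let $H_k$ have zero initial output and
$$y_1(t+1)=\psi_1(k)u_2(t),\qquad y_2(t+1)=\psi_2(k)u_1(t).$$
Part (i) is clear. Since $\psi_1(k)\psi_2(k)=0$, the output of a homogeneous network is a delayed multiple of one coordinate of $W$, and (ii) holds with gain $2$.

In the heterogeneous network, put $\Psi_m=\mathrm{diag}\,\psi_m$. Without external input, the first coordinate evolves over two steps by $\Psi_1L\Psi_2L$. The nonzero eigenvalues of this matrix are the nonzero squared singular values of $\Psi_1^{1/2}L\Psi_2^{1/2}$, which has an entry $-2$. So there is an eigenvalue of at least $4$. Its eigenvector lies in the range of $\Psi_1$ and outside the kernel of $L$. A pulse at $t=0$ excites it, and $\|D^TY\|_T$ grows exponentially. Finally, $\|Y\|_T\le2\|U\|_T$ and $\|U\|_T\le\|W\|_T+\sqrt{2d}\,\|D^TY\|_T$, which gives (iii). ∎

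### 3.3 When Adjacent Gaps Suffice

The two theorems answer the question raised in the introduction.

**Corollary 1.** *Let $\theta=1$ and let $\mathscr C$ be a class of connected unweighted graphs of degree at most $d$. The following are equivalent.*

*(a) For all $\rho\ge1$ and $\tau>0$ there is $\delta_0>0$ with this property: every network on a graph in $\mathscr C$ that satisfies Assumption 1 and has adjacent gaps at most $\delta_0$ has consensus with gain $\rho$ and relative error $\tau$.*

*(b) The class $\mathscr C$ is strongly hyperfinite.*

**Proof.** Assume (b), and take $\delta=\delta_0\,\mathrm{dist}$. Since $\|\Pi Z\|_T\le[Z]_T$, (a) follows from (3) by choosing first $\epsilon$ and then $\delta_0$ small.

If (b) fails, then $R_\epsilon(\mathcal G,\mathrm{dist})$ is unbounded on $\mathscr C$ for some $\epsilon$. For every $\delta_0>0$, Theorem 2 applies to some graph in $\mathscr C$ with $\delta=\delta_0\,\mathrm{dist}$. It contradicts (a) for $\rho=C\epsilon^{-7}$ and small $\tau$. ∎

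Expanders are usually regarded as the best sparse graphs for consensus. They nevertheless fall on the wrong side of this dichotomy.

**Corollary 2.** *Let $\theta=0$ and let $\mathcal G$ be unweighted with $\lambda_2\ge\lambda$, where $0<\lambda\le1$. Under Assumption 1, adjacent gaps of at most $c\sqrt\lambda/(\rho\log n)$ imply exact consensus. If $\rho\ge C\lambda^{-7}$ and $n\ge C$, there are subsystems that satisfy Assumption 1 and have adjacent gaps at most $C/\log n$, for which exact consensus fails.*

**Proof.** The diameter of $\mathcal G$ is at most $C\lambda^{-1/2}\log n$ (Alon and Milman, 1985). The first claim follows from Theorem 1(b) with the one-block partition.

A block of hop diameter $R$ has at most $d^{R+1}$ nodes. A block $\mathcal S$ with at most $n/2$ nodes has at least $\lambda|\mathcal S|/2$ outgoing edges. If $d^{R+1}\le n/2$, every partition into blocks of diameter at most $R$ therefore cuts a fraction of at least $\lambda/(2d)$ of the edges. For $\epsilon=\lambda/(4d)$ this gives $R_\epsilon(\mathcal G,\mathrm{dist})>\log_d(n/2)-1$, and Theorem 2 applies. ∎

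The order of the systems (6) grows with the network. When the subsystems are described by a fixed number of parameters, there is instead a size-independent trade-off between adjacent heterogeneity and connectivity, of the kind sought by Su et al. (2024).

**Corollary 3.** *Suppose Assumptions 1 and 2 hold with $\delta_{ij}=\max_l|\vartheta_{i,l}-\vartheta_{j,l}|$ for some $\vartheta_i\in\mathbb R^m$, and let $\delta_{ij}\le\delta_0$ on every edge. If*
$$\lambda_2-C\rho^3m\,\delta_0\ge0,$$
*then the network has consensus with gain $2\rho$ and relative error $C\rho^3m\delta_0/\lambda_2$. If $\theta=0$, it has exact consensus.*

**Proof.** The case $\delta_0=0$ is immediate. Otherwise, partition $\mathbb R^m$ by a uniformly shifted grid of cubes of side $m\delta_0/\epsilon$. Each coordinate separates the ends of an edge with probability at most $\epsilon/m$. Hence $R_\epsilon\le m\delta_0/\epsilon$, and Theorem 1(b) applies. ∎

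Finally, we show that the obstruction in Corollaries 1 and 2 does not occur for linear subsystems. The proof localises in the spectrum of $L$ rather than in the graph, in the spirit of IMS localisation (Cycon et al., 1987).

**Proposition 1.** *Let the $H_i$ be linear, of any order and possibly time-varying. Suppose Assumption 1 holds and adjacent gaps are at most $\delta_0\le1/\rho$. Then*
$$\|LY\|_T\le2\rho\|LW\|_T+C\rho^2\delta_0[Z]_T .$$
*If $\theta=0$ and $\delta_0\le c/\rho^2$, the network has exact consensus, whatever $n$ and $\lambda_2$.*

**Proof.** Fix $T$. By scaling, the biases and the term $\theta T$ may be dropped, so $[\cdot]$ becomes a Hilbert seminorm. Let $\mathcal Q$ be the block-diagonal orthogonal projection whose $i$th block has as kernel the closed, complexified space of trajectories of $H_i$ on $[0,T]$.

Assumption 1, applied along an eigenvector of $L$, gives $\|y\|\le\rho\|u+\sigma'y\|$ for every trajectory and every nonzero eigenvalue $\sigma'$. Hence any pair $\tilde X=(\tilde U,\tilde Y)$ satisfies
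$$\|\tilde Y\|\le\rho\|\tilde U+\sigma'\tilde Y\|+C\rho\|\mathcal Q\tilde X\|.\tag{16}$$
The gap bound gives $\|\mathcal QLX\|\le2d\delta_0[X]$ whenever $\mathcal QX=0$.

Put $X(s)=e^{\mathrm isL}LZ$. Then $[X(s)]\le2d[Z]$ and $\|\mathcal QX(0)\|\le2d\delta_0[Z]$. Since $\mathrm i\mathcal QL\mathcal Q$ is skew-adjoint, almost everywhere
$$\Big|\frac d{ds}\|\mathcal QX\|\Big|\le\|\mathcal QL(I-\mathcal Q)X\|\le2d\delta_0\big([X]+\|\mathcal QX\|\big).$$
Grönwall's inequality gives $\|\mathcal QX(s)\|\le C\rho\delta_0[Z]$ for $|s|\le2\pi\rho$.

Let $\phi$ be proportional to $\cos(s/(4\rho))$ on this interval and zero elsewhere, with unit $L_2$ norm. Its derivative has norm $1/(4\rho)$. The unitary Fourier transform of $\phi X$ is $\tilde X(\sigma)=\hat\phi(\sigma-L)LZ$.

Let $\sigma'$ be a nonzero eigenvalue of $L$ nearest to $\sigma$. As $\tilde Y$ lies in the range of $L$, we have $\|(\sigma'-L)\tilde Y\|\le2\|(\sigma-L)\tilde Y\|$. Inserting this in (16) and taking $L_2$ norms in $\sigma$, we obtain from Plancherel's theorem
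$$\|LY\|\le\rho\|LW\|+\tfrac12\|LY\|+C\rho^2\delta_0[Z].$$
This is the first claim. The second follows from $\|U\|\le\|W\|+\|LY\|$ and $\|D^TY\|\le\lambda_2^{-1/2}\|LY\|$. ∎

## 4. Conclusion

This paper studied when consensus passes from homogeneous to heterogeneous networks of bounded degree. A small partition index is sufficient. On unweighted graphs a large index admits counterexamples, and the two statements match up to polynomial changes in the parameters. Adjacent gaps alone therefore control the relative error exactly on the strongly hyperfinite classes, and the tolerance on expanders is of order $1/\log n$ for large fixed gain. The counterexamples are time-varying and of growing order, and the constants have not been optimised. It remains open whether time-invariant scalar counterexamples exist, and what replaces the index on directed graphs.
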